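# Dynamic Causality Under a Change of Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Causality (DC) counts an event as a cause if changing it would prevent the effect or postpone the step at which the effect is computed. Inserting a variable that merely copies another preserves all counterfactuals, but changes the number of steps. We ask which notions of cause DC yields as such copies are inserted, and call a choice of copies a *clock*. We consider finite recursive models and primitive effects. For binary models with unate equations (monotone or antitone in each argument), we recover four established definitions. A single event is a but-for cause iff changing it prevents or postpones the effect under every clock, and a NESS cause iff this happens under some clock. It is a Beckers–Vennekens cause iff this happens under some clock and the change brings the effect forward under none. Moreover, each context has one clock under which the DC causes, conjunctions included, are exactly the modified Halpern–Pearl causes of the extended model. This last result fails as soon as any non-unate Boolean equation is allowed. For arbitrary equations given as tables, deciding whether some clock makes a conjunction a DC cause is in PTIME for one conjunct, NP-complete for two, and $\Sigma_2^P$-complete in general.

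## 1 Introduction

Definitions of actual causality aim to say which events were responsible for a particular outcome. The but-for test asks whether the outcome would have occurred without the event. It fails when a backup would have produced the outcome anyway, and its successors repair it in different ways. Halpern's modified definition $\mathrm{HP}^m$ [14] holds some variables at their actual values. Wright's NESS test [19], as formalised by Beckers [2], follows chains of minimal sufficient conditions. The definition of Beckers and Vennekens (BV) [4, 2] adds to NESS the requirement that the absence of the cause would not itself have been a NESS cause.

Gladyshev, Alechina, Dastani, Doder and Logan [11] propose another repair. They evaluate a causal model in steps, assigning each variable as soon as the values already known determine it. Their Dynamic Causality (DC) applies the but-for test at the step at which the effect is actually computed. A backup that needs more steps therefore no longer hides the cause.

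The number of steps along a causal route depends on how many of its stages the modeller has named. We can replace an edge $P\to V$ by $P\to R\to V$, with the equation $R=P$, without changing any counterfactual about the original variables. We call a choice of the number of such copies on each edge a *clock*. Our question is: *what does DC define as the clock varies?*

We show that it defines the other notions just listed. Suppose that the model is binary and each equation is *unate*, that is, nondecreasing or nonincreasing in each argument. This covers conjunctions and disjunctions of literals, and weighted voting rules. Let $\Delta_d$ be the number of steps by which flipping a variable $X$ postpones an event $Y=y$ under the clock $d$, with $\Delta_d=\infty$ if the event is prevented. Then:

| $X=x$ is a … of $Y=y$ | if and only if |
|---|---|
| but-for cause | $\Delta_d>0$ for all $d$ |
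| BV cause | $\Delta_d\ge 0$ for all $d$, and $\Delta_d>0$ for some $d$ |
| NESS cause | $\Delta_d>0$ for some $d$ |

Thus three definitions that do not mention time become three ways of comparing speeds when the clock is unknown. For the same models we construct, in each context, a single clock under which DC and $\mathrm{HP}^m$ agree on all causes of all primitive events among the original variables. Both definitions are here evaluated in the model with the copies. We also prove that no larger class of Boolean equations has this property.

Section 2 fixes notation, and Section 3 shows by example how the clock affects DC. Section 4 proves the characterisations, gives a criterion that applies to arbitrary finite equations, and determines the complexity of choosing a clock. Section 5 discusses earlier work.

## 2 Preliminaries

### 2.1 Causal Models

A causal model $\mathcal M$ has finitely many exogenous and endogenous variables, each with a finite range, and an equation for each endogenous variable. All models are recursive. A context $\vec u$ assigns values to the exogenous variables, and $(\mathcal M,\vec u)$ is a *setting*.

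We fix the context and substitute it into the equations. From now on, "variable" means endogenous variable unless stated otherwise. The equation of $V$ becomes a function $f_V$, and the *parents* $\mathrm{Pa}(V)$ are the variables on which $f_V$ depends. An *edge* is a pair $(P,V)$ with $P\in\mathrm{Pa}(V)$. A variable without parents is a *root*.

A *world* is any assignment to the variables. The *actual world* $a$ is the solution of the equations. A set $S\subseteq\mathrm{Pa}(V)$ is *$w$-sufficient* for $V$ if $f_V$ is constant on the worlds that agree with $w$ on $S$. The set $\mathrm{Pa}(V)$ is always sufficient, supersets of sufficient sets are sufficient, and the empty set is sufficient only for roots.

### 2.2 Definitions of Cause

Causes and effects always carry their actual values. So we say that $\vec X$ is a cause of $Y$ when $\vec X=a(\vec X)$ is a cause of $Y=a(Y)$. We assume $Y\notin\vec X$. As in [11], an alternative $\vec x'$ differs from $a(\vec X)$ in every coordinate. In a binary model there is just one alternative, and we speak of *flipping* $\vec X$.

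**Definition 1 (But-for and $\mathrm{HP}^m$).** $\vec X$ is a *but-for cause* of $Y$ if it is a minimal set such that some intervention $\vec X\leftarrow\vec x'$ changes the value of $Y$. It is an *$\mathrm{HP}^m$ cause* if it is a minimal set satisfying:

**AC2m.** For some $\vec x'$ and some set $\vec W$ disjoint from $\vec X$, the intervention $\vec X\leftarrow\vec x',\ \vec W\leftarrow a(\vec W)$ changes the value of $Y$.

We say that the variables in $\vec W$ are *frozen*.

**Definition 2 (NESS and BV [2]).** An edge $(P,V)$ is a *NESS edge* of a world $w$ if $P$ belongs to a minimal $w$-sufficient set for $V$. A variable $X$ is a *NESS cause* of $Y$ if there is a path from $X$ to $Y$ along NESS edges of $a$. It is a *BV cause* if, in addition, there is an $x'$ such that $X=x'$ is not a NESS cause of $Y=a(Y)$ in $(\mathcal M_{X\leftarrow x'},\vec u)$.

The *computation* of [11] starts at step 0 with only the context assigned. A variable is assigned at step $n$ if the values assigned at step $n-1$ determine the output of its equation. Under an intervention, an intervened variable also waits until its equation is determined, and then receives the imposed value.

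**Definition 3 (DC [11]).** Let $n$ be the first step at which $Y$ is assigned in the actual computation. $\vec X$ is a *DC cause* of $Y$ if it is a minimal set satisfying:

**DC2.** For some $\vec x'$, the computation under $\vec X\leftarrow\vec x'$ does not contain $Y=a(Y)$ at step $n$.

## 3 The Dependence of DC on the Clock

**Definition 4 (Clock).** A *clock* is a function $d$ from edges to positive integers. The model $\mathcal M^d$ replaces each edge $(P,V)$ by a path of length $d(P,V)$. The new variables on this path are *relays*. Each relay copies its predecessor, and $V$ reads the last relay, if there is one, in place of $P$.

By a DC cause *under $d$* we mean a DC cause in $(\mathcal M^d,\vec u)$. Throughout, causes and effects consist of variables of $\mathcal M$. When $\mathrm{HP}^m$ is evaluated in $\mathcal M^d$, relays may be frozen like any other variable.

The first two examples, due to Lewis [16] and Hall [13], are used in [11] to motivate DC. One relay reverses the verdict in each.

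**Example 1 (Rock-throwing).** Suzy and Billy throw ($ST=BT=1$), and the equations are $SH=ST$, $BH=BT\wedge\neg SH$ and $BS=SH\vee BH$. The bottle shatters at step 3, and without Suzy's throw at step 4. So $ST$ is a DC cause of $BS$.

Now record that Suzy's hit cracks the glass: let $CR=SH$ and $BS=CR\vee BH$. The bottle shatters at step 4 whether or not she throws. Her throw alone is no longer a DC cause, and $\{ST,BT\}$ becomes one.

**Example 2 (Switches).** An engineer sends a train down the left track ($Sw=1$), and both tracks reach the destination: $LT=Sw$, $RT=\neg Sw$ and $Dest=LT\vee RT$. The train arrives at step 3 either way, so $Sw$ is not a DC cause of $Dest$. It becomes one if we put a relay on the unused edge $(RT,Dest)$.

**Example 3 (Overdetermination).** Let $Y=A\vee B$ with roots $A=B=1$. Under a clock $d$, flipping $A$ postpones $Y$ by $\max\{0,\ d(B,Y)-d(A,Y)\}$ steps.

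In Example 3 the change can postpone the effect but never brings it forward. In Examples 1 and 2 it can do either. We will see that this is exactly what separates BV from NESS.

## 4 Clocked Causal Models

We first describe the computation without mentioning relays. For a clock $d$ and a world $w$, put $t^d_w(V)=1$ if $V$ is a root, and otherwise

$$t^d_w(V)=\min_{S\ w\text{-sufficient}}\ \max_{P\in S}\ \bigl(t^d_w(P)+d(P,V)\bigr).\tag{1}$$

We say that $P$ *arrives* at $V$ at step $t^d_w(P)+d(P,V)$. Thus $t^d_w(V)$ is the first step by which a $w$-sufficient set has arrived. We omit $d$ when it is clear.

**Lemma 1.** *Let $b$ be the solution of $\mathcal M$ under a possibly empty intervention. In the computation of $\mathcal M^d$ under that intervention, each variable $V$ of $\mathcal M$ is first assigned at step $t^d_b(V)$, with the value $b(V)$.*

*Proof.* By induction on the step, each assigned variable has its value in $b$, and each assigned relay has the value of its source. Hence $V$, intervened on or not, is first assigned one step after its assigned inputs first form a $b$-sufficient set. The input that carries $P$ is assigned $d(P,V)-1$ steps after $P$. This gives (1). □

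For an intervention $\vec X\leftarrow\vec x'$ with solution $b$, define

$$\Delta_d=\begin{cases}t^d_b(Y)-t^d_a(Y)&\text{if } b(Y)=a(Y),\\ \infty&\text{otherwise.}\end{cases}$$

By Lemma 1, $\vec X$ satisfies DC2 under $d$ iff $\Delta_d>0$ for some $\vec x'$.

One family of clocks will be used repeatedly. Let $\ell(V)=1$ for roots, and $\ell(V)=1+\max_{P\in\mathrm{Pa}(V)}\ell(P)$ otherwise. For a set $J$ of edges, let

$$d_J(P,V)=\begin{cases}\ell(V)-\ell(P)+1&\text{if }(P,V)\in J,\\ \ell(V)-\ell(P)&\text{otherwise.}\end{cases}$$

These delays are at most the number of variables. Call $V$ *on time* in $w$ if $t_w(V)=\ell(V)$. From now on, inductions run along a topological order of the variables.

**Lemma 2.** *Under $d_J$ we have $t_w(V)\ge\ell(V)$ for all $w$ and $V$. Moreover, $V$ is on time in $w$ iff the set of parents $P$ that are on time in $w$ and have $(P,V)\notin J$ is $w$-sufficient.*

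*Proof.* Both claims hold for roots. For other $V$, induction shows that no parent arrives before step $\ell(V)$, and that those arriving at that step form the stated set. Apply (1). □

**Proposition 1.** *In every setting, the DC causes under $d_\emptyset$ are exactly the but-for causes.*

*Proof.* By Lemma 2 and induction, every variable is on time in every world. So $\Delta_{d_\emptyset}>0$ iff $b(Y)\ne a(Y)$. □

**Definition 5 (Unate setting).** A Boolean function is *unate* if it is nondecreasing or nonincreasing in each argument. A setting is unate if all its variables are binary and all $f_V$ are unate.

In a unate setting, a parent $P$ *supports* $V$ in $w$ if either $f_V$ is nondecreasing in $P$ and $w(P)=f_V(w)$, or $f_V$ is nonincreasing in $P$ and $w(P)\ne f_V(w)$. Otherwise $P$ *opposes* $V$. We call the edge $(P,V)$ supporting or opposing accordingly.

**Lemma 3.** *Let the setting be unate, let $w$ be a world, and let $S\subseteq\mathrm{Pa}(V)$.*

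*(a) $S$ is $w$-sufficient iff the set of its members that support $V$ in $w$ is $w$-sufficient.*

*Now suppose that all members of $S$ support $V$ in $w$.*

*(b) If $S$ is not $w$-sufficient, then flipping exactly the supporting parents outside $S$ changes the value of $f_V$.*

*(c) If $f_V(w')=f_V(w)$, then $S$ is $w'$-sufficient iff $\{P\in S: w'(P)=w(P)\}$ is $w$-sufficient.*

*Proof.* After negating inputs and the output, we may assume that $f_V$ is nondecreasing and $f_V(w)=1$. The supporting parents are then those with value 1 in $w$. For any world $v$ with $f_V(v)=1$, a set $S$ is $v$-sufficient iff $f_V$ equals 1 on the indicator vector of $\{P\in S:v(P)=1\}$. All three claims follow. □

### 4.1 A Clock for $\mathrm{HP}^m$

Proposition 1 recovers the but-for test by making all paths from roots to a given variable equally long. To recover $\mathrm{HP}^m$, it suffices to lengthen each opposing edge by one further step.

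**Theorem 1.** *Let $(\mathcal M,\vec u)$ be unate, and let $J$ be the set of edges that are opposing in the actual world. Let $e$ be any clock that is at least 2 on $J$, for instance $d_J$ itself. For all $\vec X$ and $Y$, the set $\vec X$ is a DC cause of $Y$ under $d_J$ iff it is an $\mathrm{HP}^m$ cause of $Y$ in $(\mathcal M^e,\vec u)$.*

*Proof.* Fix $\vec X$. Define recursively a variable $V$ of $\mathcal M$ to be *intact* if $V\notin\vec X$ and the intact parents of $V$ form an $a$-sufficient set. By Lemma 3(a), only the intact supporting parents matter. We show that DC2 and AC2m each hold iff $Y$ is not intact. The minimal sets satisfying them are then the same.

*DC2.* Let $b$ be the solution when $\vec X$ is flipped. We claim that $V$ is intact iff $b(V)=a(V)$ and $V$ is on time in $b$ under $d_J$.

If $V\in\vec X$, both sides are false. Otherwise, let $S$ be the set of parents that support $V$ in $a$ and are on time in $b$, and let $S_0=\{P\in S:b(P)=a(P)\}$. By Lemma 2, $V$ is on time iff $S$ is $b$-sufficient. By induction, $S_0$ is the set of intact supporting parents, so $V$ is intact iff $S_0$ is $a$-sufficient.

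If $S_0$ is $a$-sufficient, then $b(V)=a(V)$ and $S$ is $b$-sufficient, because $a$ and $b$ agree on $S_0$. Conversely, if $b(V)=a(V)$ and $S$ is $b$-sufficient, then $S_0$ is $a$-sufficient by Lemma 3(c). This proves the claim.

Applied to the empty set in place of $\vec X$, the claim shows that $t_a(Y)=\ell(Y)$. Hence DC2 holds iff $Y$ is not intact.

*AC2m.* Flip $\vec X$ in $\mathcal M^e$ and freeze any other variables. By induction, every intact variable keeps its actual value, as do the relays on its outgoing edges. So AC2m fails if $Y$ is intact.

Now freeze precisely the last relay on each edge of $J$. We show by induction that every variable $V$ of $\mathcal M$ that is not intact changes its value. This is clear for $V\in\vec X$. Otherwise $V$ reads actual values from its opposing parents and its intact supporting parents, and flipped values from the remaining supporting parents. The intact supporting parents are not $a$-sufficient, so $V$ changes by Lemma 3(b). Thus AC2m holds if $Y$ is not intact. □

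The clock in Theorem 1 depends on the context, but not on the cause or the effect.

Relays on $J$ let $\mathrm{HP}^m$ freeze one outgoing edge of a variable without freezing the others. If no variable has both a supporting and an opposing outgoing edge, they are unnecessary, and the DC causes under $d_J$ are the $\mathrm{HP}^m$ causes in $\mathcal M$ itself. Indeed, let $O$ consist of the variables other than $Y$ with an opposing outgoing edge. A minimal $\vec X$ for which $Y$ is not intact avoids $O$, by Lemma 3(a). With $O$ frozen, the last induction in the proof applies to $Y$ and its ancestors outside $O$. Examples 1–3 are all of this kind.

The restriction to unate equations is exact.

**Theorem 2.** *Let $F$ be any Boolean function that is not unate. There is a binary setting in which a variable $Y$ has the equation $F$, possibly with some arguments exogenous, and every other equation copies or negates one variable, such that DC and $\mathrm{HP}^m$ disagree about the causes of $Y$ in $\mathcal M^d$ for every clock $d$.*

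*Proof.* Fix as many arguments of $F$ as possible while keeping the remaining function $G$ non-unate. The fixed arguments will be exogenous. Write $w^T$ for an input $w$ with the arguments in $T$ flipped, and call $T$ *sensitive* at $w$ if $G(w^T)\ne G(w)$.

*Step 1. There is an input $w$ with $G(w)=1$ at which every argument belongs to a minimal sensitive set.*

Write $G=G(x,z)$, where $G$ is neither nondecreasing nor nonincreasing in $x$. There are $z_0,z_1$ with $G(1,z_0)>G(0,z_0)$ and $G(1,z_1)<G(0,z_1)$. They differ in every coordinate, since otherwise we could fix one more argument. This holds for every choice of $z_0$, so $z_0$ is unique.

The function $A=G(1,\cdot)$ is unate by the choice of $G$. Define $z^*$ by giving each argument on which $A$ depends the value that favours $A=1$, and each other argument the opposite of its value in $z_0$. Put $w=(1,z^*)$. Then $A((z^*)^T)$ is nonincreasing in $T$, and $G(w)\ge A(z_0)=1$.

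If $A$ depends on an argument $j$, there is a set $T$ with $A((z^*)^T)=1$ and $A((z^*)^{T\cup\{j\}})=0$. No subset of $T$ is sensitive at $w$, so any minimal sensitive subset of $T\cup\{j\}$ contains $j$.

All other arguments, including $x$, belong to the set $T_0$ defined by $w^{T_0}=(0,z_0)$. This set is sensitive. Flipping a proper subset gives $(1,z)$ or $(0,z)$, with $z$ coordinatewise between $z^*$ and $z_0$, and with $z\ne z_0$ in the second case. We have $G(1,z)\ge A(z_0)=1$. For $z\ne z_0$, uniqueness of $z_0$ then gives $G(0,z)=1$. So $T_0$ is minimal.

*Step 2. The model.*

Since $G$ is not unate, $G(w^T)$ is not nonincreasing in $T$. Choose $T'\subset T$ with $G(w^{T'})=0$ and $G(w^T)=1$. Let $Y=G(P_1,\dots,P_k)$ and let $Z$ be a root. For $i\in T$, let $P_i$ be $Z$ or $\neg Z$, and let the other $P_i$ be roots. Choose the signs and the context so that the actual input to $G$ is $w$.

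Fix a clock $d$. In $\mathcal M^d$, the variable $Z$ is an $\mathrm{HP}^m$ cause of $Y$: freeze the $P_i$ with $i\in T\setminus T'$. Every minimal sensitive set is also an $\mathrm{HP}^m$ cause. Indeed, flipping it changes $Y$. Flipping a proper subset, whatever is frozen, flips only a proper subset of the corresponding inputs to $G$.

Suppose DC agrees with $\mathrm{HP}^m$. The step at which $P_i$ arrives at $Y$ is the same in all worlds. Let $S$ be the set of those $P_i$ that arrive by step $t_a(Y)$. If $B\subseteq\{P_1,\dots,P_k\}$ satisfies DC2, then so does $B\cap S$. Hence every minimal sensitive set, being a DC cause, is contained in $S$. By Step 1, all $P_i$ are in $S$.

Flipping $Z$ produces the input $w^T$. All of this input arrives by step $t_a(Y)$, and $G(w^T)=1$. So $Z$ is not a DC cause, a contradiction. □

### 4.2 Quantifying over Clocks

There are infinitely many clocks, but one pass through the model decides whether any of them makes a variable later in one world than in another. For worlds $v,w$, define a set $L=L(v,w)$ recursively by

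$$V\in L\iff\text{there is a $v$-sufficient set $S$ for $V$ such that $S\setminus L$ is not $w$-sufficient.}\tag{2}$$

The right side refers only to parents of $V$. No root belongs to $L$.

**Lemma 4.** *In every setting, $V\in L(v,w)$ iff $t^d_w(V)>t^d_v(V)$ for some clock $d$.*

*Proof.* Fix $d$. We show by induction that $t_w(V)\le t_v(V)$ for $V\notin L$. This holds for roots. Otherwise, let $S$ attain the minimum in (1) for $v$. Since $V\notin L$, the set $S\setminus L$ is $w$-sufficient. Therefore

$$t_w(V)\le\max_{P\in S\setminus L}\bigl(t_w(P)+d(P,V)\bigr)\le\max_{P\in S}\bigl(t_v(P)+d(P,V)\bigr)=t_v(V).$$

For the converse, choose a witness $S_V$ in (2) for each $V\in L$, and put $S_V=\mathrm{Pa}(V)$ for other $V$. Use the clock $d_J$, where $J$ consists of the edges $(P,V)$ with $P\notin S_V$. By Lemma 2, all variables are on time in $v$.

No $V\in L$ is on time in $w$. Indeed, by induction, the parents that are on time in $w$ and have $(P,V)\notin J$ lie in $S_V\setminus L$, which is not $w$-sufficient. So $t_w(V)>\ell(V)=t_v(V)$. □

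The next lemma connects (2) with NESS.

**Lemma 5.** *Let $v$ and $w$ differ on every variable of $\vec X$ and satisfy the equations of all other variables. Let*

$$D=L(v,w)\cup\{V:v(V)\ne w(V)\},$$

*and let $N$ consist of $\vec X$ and the variables reachable from it along NESS edges of $v$. Then $D\subseteq N$. If the setting is unate, then $D=N$.*

*Proof.* Both inclusions are proved by induction.

Let $V\notin N$. Each minimal $v$-sufficient set $S$ for $V$ avoids $N$, and hence avoids $D$. So $v$ and $w$ agree on $S$. It follows that $S$ is $w$-sufficient and that $w(V)=v(V)$. Every $v$-sufficient set contains such an $S$, which is disjoint from $L$. Thus $V\notin L$, and so $V\notin D$.

Now let the setting be unate, and let $V\in N$. If $v(V)\ne w(V)$, then $V\in D$. Otherwise $V\notin\vec X$, so some minimal $v$-sufficient set $S$ for $V$ meets $N$. By induction it meets $D$. By Lemma 3(a), all members of $S$ support $V$ in $v$. By Lemma 3(c), $S\setminus L$ is $w$-sufficient iff $S\setminus D$ is $v$-sufficient. The latter fails because $S$ is minimal. Hence $V\in L$. □

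**Theorem 3.** *In an arbitrary setting, let $X$ and $Y$ be distinct variables.*

*(a) $X$ is a DC cause of $Y$ under every clock iff it is a but-for cause.*

*(b) $X$ is a DC cause of $Y$ under some clock iff some intervention $X\leftarrow x'$ has a solution $b$ with $b(Y)\ne a(Y)$ or $Y\in L(a,b)$.*

*(c) If $X$ is a DC cause of $Y$ under some clock, then it is a NESS cause.*

*Proof.* Minimality is automatic for one variable. A but-for cause has $\Delta_d=\infty$ for all $d$, and Proposition 1 gives the other direction of (a). Part (b) follows from Lemmas 1 and 4. Part (c) follows from (b) and the inclusion $D\subseteq N$. □

**Theorem 4.** *In a unate setting, let $\Delta_d$ refer to flipping a single variable $X\ne Y$. Then $X$ is*

*(a) a but-for cause of $Y$ iff $\Delta_d>0$ for all $d$;*

*(b) a NESS cause of $Y$ iff $\Delta_d>0$ for some $d$;*

*(c) a BV cause of $Y$ iff $\Delta_d\ge0$ for all $d$ and $\Delta_d>0$ for some $d$.*

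*Proof.* Part (a) is Theorem 3(a). Let $b$ be the solution when $X$ is flipped. Part (b) follows from Theorem 3(b) and the equality $D=N$ for $(v,w)=(a,b)$.

For (c), first suppose that $b(Y)\ne a(Y)$. Then $\Delta_d=\infty$ for all $d$, so $X$ is a NESS cause by (b). It is a BV cause because $Y=a(Y)$ is false after the flip. Thus both sides hold.

Now suppose that $b(Y)=a(Y)$. Apply Lemmas 4 and 5 with $(v,w)=(b,a)$. They show that $\Delta_d<0$ for some $d$ iff there is a path from $X$ to $Y$ along NESS edges of $b$. Such a path does not involve the equation of $X$. So it exists iff $X=x'$ is a NESS cause of $Y=a(Y)$ in $(\mathcal M_{X\leftarrow x'},\vec u)$. Together with (b), this proves (c). □

Some assumption on the equations is needed. If $P=X$, $Q=X$ and $Y=P\oplus Q$, then $X$ is a NESS cause of $Y$, although $\Delta_d=0$ for all $d$.

**Corollary 1.** *In a unate setting, $\vec X$ is a DC cause of $Y$ under every clock iff it consists of a single variable that is a but-for cause of $Y$.*

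*Proof.* Suppose $\vec X$ is a DC cause under every clock. By Proposition 1, flipping it changes $Y$. By Lemma 5, some $X\in\vec X$ is a NESS cause of $Y$. By Theorem 4(b), $X$ alone satisfies DC2 under some clock, so minimality gives $\vec X=\{X\}$. The converse is Theorem 3(a). □

### 4.3 Complexity

Call $\vec X$ a *possible cause* of $Y$ if it is a DC cause of $Y$ under some clock. For a conjunction, the same clock must make the whole set satisfy DC2 and every proper subset fail it. This makes the problem hard already for two variables. We assume that ranges are listed explicitly and equations are given as tables.

**Theorem 5.** *Deciding whether $\vec X$ is a possible cause of $Y$ is*

*(a) in PTIME if $|\vec X|=1$;*

*(b) NP-complete if $|\vec X|=2$;*

*(c) $\Sigma_2^P$-complete in general.*

*The lower bounds hold for unate settings with at most four parents per variable.*

*Proof.* The number of subsets of $\mathrm{Pa}(V)$ is at most the size of the table for $V$. So (2) can be evaluated in polynomial time, and (a) follows from Theorem 3(b). Likewise, (1) can be evaluated in polynomial time for a clock written in binary.

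*Upper bounds.* The verdicts of DC depend only on how the clock orders the paths from roots by length, ties included. Indeed, by induction, $t_w(V)-1$ is the length of a path from a root to $V$ that can be chosen from this ordering and $w$ alone.

Let there be $m$ edges, and fix a clock $d$. Consider the following constraints on a real vector $e$ of edge lengths. Every entry is at least 1. For paths $p,q$ from roots, require $e(p)=e(q)$ if $d(p)=d(q)$, and $e(p)-e(q)\ge1$ if $d(p)>d(q)$.

The resulting polyhedron contains $d$ and contains no line, so it has a vertex. All coefficients and right-hand sides lie in $\{-1,0,1\}$. By Cramer's rule, a positive multiple of this vertex is an integer vector with entries at most $m!$. That vector is a clock with the same ordering as $d$.

We can therefore guess a clock of polynomial bit length and an alternative $\vec x'$, check DC2, and check universally that DC2 fails for all proper subsets and their alternatives. This gives membership in $\Sigma_2^P$. When $|\vec X|=2$ there are polynomially many universal checks, giving membership in NP.

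*Two devices for the lower bounds.* In both reductions, $\vec X$ consists of roots, $Z$ is one further root, and all roots actually have value 1. We consider only the solutions obtained by flipping subsets of $\vec X$. Let $c$ be the one in which all of $\vec X$ is flipped. Call $V$ *early* in $w$ if $t_w(V)<t_c(V)$.

Each reduction has a non-root variable $G$ that equals 1 in all these worlds, and ends with $Y=G\wedge Z$.

**(D)** *$\vec X$ is a possible cause of $Y$ iff some clock makes $G$ early in every $w\ne c$.*

To see this, note that $t_w(Y)=\max\{t_w(G)+d(G,Y),\ 1+d(Z,Y)\}$. If $\vec X$ is a DC cause, then $t_w(Y)\le t_a(Y)<t_c(Y)$ for all $w\ne c$, so $G$ is early in $w$. Conversely, given a clock as in (D), reset $d(G,Y)=1$ and $d(Z,Y)=t_c(G)-1$. Then $t_w(Y)=t_c(G)$ for all $w\ne c$, while $t_c(Y)=t_c(G)+1$.

A *selector* on $P,Q\in\vec X$ consists of three fresh variables

$$C'=P\vee Z,\qquad C''=Q\vee Z,\qquad C=C'\wedge C''.$$

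All three equal 1 in the worlds under consideration. A selector has two properties.

**(S1)** *For every clock, one of $P,Q$ has the property that $C$ is not early in any world where that variable is 0.*

Let $\alpha$ and $\beta$ be the arrival steps of $C'$ and $C''$ at $C$ in the world $c$. By symmetry, assume $\alpha\ge\beta$. Whenever $P=0$, the variable $C'$ arrives at step $\alpha=t_c(C)$, so $C$ is not early.

**(S2)** *For either of $P,Q$ and any $h\ge4$, the delays within the selector can be chosen so that $C$ is assigned at step 3 when that variable is 1, and at step $h$ when it is 0.*

For $P$, take $d(Z,C')=h-2$ and all other delays 1. We say that these delays *select* $P$. The case of $Q$ is symmetric.

*Hardness in (b).* We reduce from Set Splitting [10, problem SP4]: given nonempty sets $E_1,\dots,E_r\subseteq\{1,\dots,n\}$ of size at most three, is there a two-colouring in which each set contains both colours?

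Let $\vec X=\{X_1,X_2\}$, and let $b_i$ be the world in which only $X_i$ is flipped. Introduce selectors $C_1,\dots,C_n$ on $X_1,X_2$, and variables $K_j=\bigvee_{i\in E_j}C_i$. Write $H_1$ for $K_1$. For $2\le j\le r$, let

$$H_j=1\iff\text{at least three of }\ \neg X_1,\ \neg X_2,\ H_{j-1},\ K_j\ \text{ are true.}$$

Finally, let $B=X_1\wedge X_2$ and $G=H_r\vee B$. In $b_1,b_2,c$, every $H_j$ is 1 and $B$ is 0. In $a$, we have $B=1$. So $G=1$ in all four worlds.

For $j\ge2$, the variable $H_j$ is assigned in $b_i$ when $X_i$, $H_{j-1}$ and $K_j$ have all arrived. In $c$, it is assigned when any three parents have arrived.

Suppose a clock makes $G$ early in both $b_1$ and $b_2$. Then $H_r$ is early in both. Assume $H_j$ is early in both, with $j\ge2$, and put

$$\theta=\max\{t_{b_1}(H_j),\,t_{b_2}(H_j)\}<t_c(H_j).$$

The roots $X_1,X_2$ both arrive at $H_j$ by step $\theta$, and their arrival steps do not depend on the world. Hence in $c$, neither $H_{j-1}$ nor $K_j$ arrives by $\theta$. In $b_1$ and $b_2$, both do. So both are early in both worlds.

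Descending through $j$, we find that every $K_j$ is early in $b_1$ and in $b_2$. Each $E_j$ therefore contains the index of a selector that is early in $b_1$, and of one that is early in $b_2$. By (S1), no selector is early in both. Colouring $i$ according to whether $C_i$ is early in $b_1$ splits all the sets.

Conversely, given a splitting, let $C_i$ select $X_1$ or $X_2$ according to the colour of $i$, with $h=4$. Put $d(K_j,H_j)=j-1$ for $j\ge2$, and let the remaining delays be 1. Each $K_j$ is assigned at step 4 in $b_1,b_2$ and at step 5 in $c$. Hence $H_j$ is assigned at step $j+3$ in $b_1,b_2$ and at step $j+4$ in $c$. Thus $G$ is early in $b_1$ and $b_2$. It is also early in $a$, where $B$ determines it at step 3. Apply (D).

*Hardness in (c).* We reduce from the truth of $\exists p_1\dots p_n\,\forall q_1\dots q_k\,\psi$, with $n\ge1$, which is $\Sigma_2^P$-complete [18]. Let $\vec X$ consist of roots $P_i$, $\bar P_i$ and $Q_j$. A world *encodes* an assignment $\vec p$ if $P_i=p_i$ and $\bar P_i=1-p_i$ for all $i$.

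Using negations and binary conjunctions and disjunctions as equations, build a circuit whose output $R$ computes

$$\Bigl(\bigvee_{X\in\vec X}X\Bigr)\wedge\Bigl(\psi(\vec P,\vec Q)\vee\bigvee_i(P_i\leftrightarrow\bar P_i)\Bigr).$$

Add a selector $C_i$ on each pair $P_i,\bar P_i$. Compute $G=R\vee C_1\vee\dots\vee C_n$ by a chain of binary disjunctions. Then $G=1$ in every world considered, and $R=0$ in $c$. The step $t_w(G)$ is the minimum, over those $V\in\{R,C_1,\dots,C_n\}$ that are true in $w$, of $t_w(V)$ plus the length of the path from $V$ to $G$.

Suppose $\psi(\vec p,\vec q)$ holds for some $\vec p$ and all $\vec q$. Let $C_i$ select whichever of $P_i,\bar P_i$ is 0 in an encoding of $\vec p$. Take $h$ greater than twice the number of variables in the model, and let all remaining delays be 1. Then $t_c(G)>h$.

Let $w\ne c$. If some selected variable is 1 in $w$, its selector is assigned at step 3, so $t_w(G)<h$. Otherwise either some pair has equal values or $w$ encodes $\vec p$. In both cases $R=1$, and again $t_w(G)<h$. By (D), $\vec X$ is a possible cause.

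Conversely, take a clock as in (D). In each pair, give the value 0 to a variable provided by (S1), and the value 1 to its partner. This encodes an assignment $\vec p$. Extend it by any $\vec q$ to a world $w$. Then $w\ne c$, and no selector is early in $w$. Since $G$ is early, $R$ must be 1 in $w$. No pair has equal values, so $\psi(\vec p,\vec q)$ holds. □

## 5 Discussion and Future Work

Gladyshev et al. [11] present DC as requiring no temporal information beyond the model. Our results show how much the path lengths in the model decide. In a unate setting, different path lengths turn the same definition into the but-for test or into $\mathrm{HP}^m$. Every NESS cause is a DC cause for some choice of lengths, and only single but-for causes survive all choices. Conversely, DC gives these definitions a common interpretation. In particular, on unate settings it gives a counterfactual reading of NESS, which was proposed as an alternative to counterfactual tests.

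The comparison of DC with NESS, BV and Beckers' CNESS [2] is left open in [11]. CNESS requires a NESS path such that, for some alternative value, that value does not NESS-cause the same effect along any subpath. By Theorem 3(c), every single-variable DC cause is a NESS cause. No other implication holds between DC and any of these three definitions. In Example 3 with unit delays, $A$ is a NESS, BV and CNESS cause, but not a DC cause. For the other direction, let $Y=(X\wedge A)\vee(\neg X\wedge B)$, where $X$ and $A$ are roots, $B$ copies a third root, and all values are 1. Flipping $X$ moves $Y$ from step 2 to step 3. Yet the only path from $X$ to $Y$ is a NESS edge in both worlds, so $X$ is neither a BV nor a CNESS cause.

The idea that hastening an event counts as causing it was developed by Paul [17], and Lewis [16] also takes dependence of timing into account. Beckers and Vennekens [5] extend their definition with an externally supplied timing of events. Theorem 4(c) concerns their untimed definition. Delays also appear in later work of Gladyshev et al. [12], as part of a given temporal model. To our knowledge, none of these accounts characterises a definition of cause by quantifying over delays.

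It is well known that adding variables can change causal verdicts. Halpern [15] shows that Halpern–Pearl verdicts can alternate indefinitely along conservative extensions, and Gallow [9] makes invariance under the removal of interpolated variables a requirement on a theory. Examples 1 and 2 exhibit this phenomenon for DC, and Theorems 3 and 4 determine its extent for single causes. Beckers [3] defines causation as dependence after certain edges are removed, which resembles our use of slow edges. His construction makes equations nondeterministic, whereas a clock preserves all counterfactuals among the original variables. Freezing individual edges, as in the proof of Theorem 1, is familiar from path-specific effects [1]. Caltais, Lopuhaä-Zwakenberg and Stoelinga [6] classify Halpern–Pearl causes in fault trees built from conjunctions and disjunctions. Unate settings also allow negation, and so include the usual models of preemption.

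Two technical ingredients have counterparts elsewhere. Equation (1) is the floating-mode delay of circuit timing analysis. For AND and OR gates, NESS paths correspond to the statically co-sensitized paths of Devadas, Keutzer and Malik [7], which give a delay-independent necessary condition for a path to determine the delay under one input. Lemmas 4 and 5 instead compare two inputs under a common unknown clock. Also, the proof of Theorem 2 passes to a minimal non-unate function. Such functions were classified by Feigelson and Hellerstein [8], although we do not use their classification.

Several questions remain. One could attach a duration to each variable rather than to each edge. Suzy's throw is then a DC cause in the original Rock-throwing model for all durations, so the causes that survive every such timing strictly include the single but-for causes. We do not have a characterisation of them. It is also open whether CNESS corresponds to a natural condition on clocks, and whether Theorem 1 has an analogue for variables with more than two values.

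## References

[1] C. Avin, I. Shpitser, and J. Pearl, 'Identifiability of path-specific effects', in *Proc. IJCAI*, pp. 357–363, (2005).

[2] S. Beckers, 'The counterfactual NESS definition of causation', *Proc. AAAI*, **35**, 6210–6217, (2021).

[3] S. Beckers, 'Actual causation and nondeterministic causal models', arXiv:2503.07849, (2025).

[4] S. Beckers and J. Vennekens, 'The transitivity and asymmetry of actual causation', *Ergo*, **4**, (2017).

[5] S. Beckers and J. Vennekens, 'A principled approach to defining actual causation', *Synthese*, **195**(2), 835–862, (2018).

[6] G. Caltais, M. Lopuhaä-Zwakenberg, and M. Stoelinga, 'Actual causality in fault trees', arXiv:2607.01840, (2026).

[7] S. Devadas, K. Keutzer, and S. Malik, 'Computation of floating mode delay in combinational circuits: theory and algorithms', *IEEE Transactions on Computer-Aided Design*, **12**(12), 1913–1923, (1993).

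[8] A. Feigelson and L. Hellerstein, 'The forbidden projections of unate functions', *Discrete Applied Mathematics*, **77**(3), 221–236, (1997).

[9] J. D. Gallow, 'A model-invariant theory of causation', *The Philosophical Review*, **130**(1), 45–96, (2021).

[10] M. R. Garey and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, 1979.

[11] M. Gladyshev, N. Alechina, M. Dastani, D. Doder, and B. Logan, 'Dynamic causality', in *Proc. ECAI*, doi:10.3233/FAIA230355, (2023).

[12] M. Gladyshev, N. Alechina, M. Dastani, D. Doder, and B. Logan, 'Temporal causal reasoning with (non-recursive) structural equation models', arXiv:2501.10190, (2025).

[13] N. Hall, 'Structural equations and causation', *Philosophical Studies*, **132**(1), 109–136, (2007).

[14] J. Y. Halpern, 'A modification of the Halpern-Pearl definition of causality', in *Proc. IJCAI*, pp. 3022–3033, (2015).

[15] J. Y. Halpern, 'Appropriate causal models and the stability of causation', *The Review of Symbolic Logic*, **9**, 76–102, (2016).

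[16] D. Lewis, 'Causation as influence', *Journal of Philosophy*, **97**, 182–197, (2000).

[17] L. A. Paul, 'Keeping track of the time: emending the counterfactual analysis of causation', *Analysis*, **58**(3), 191–198, (1998).

[18] L. J. Stockmeyer, 'The polynomial-time hierarchy', *Theoretical Computer Science*, **3**(1), 1–22, (1976).

[19] R. W. Wright, 'Causation in tort law', *California Law Review*, **73**(6), 1735–1828, (1985).
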